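\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{de}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\fin}{\hfill$\Box$}
\newcommand{\PS}{{\sf PS}}
\newcommand{\PSM}{{\sf PS}_{*M}}
\newcommand{\IND}{{\sf IND}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cN}{{\cal N}}

\begin{document}
\title{Perfect Secrecy Can Cost Rate\\ in Noiseless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the capacity of a noiseless wiretap network can be
smaller under perfect secrecy than under statistical semantic
security. An explicit acyclic network with one sender, one receiver
and six prescribed wiretap sets has capacity $111$ under semantic
security, and at most $111-1/6$ under perfect secrecy. The upper bound
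allows nonlinear codes, private randomness at every node and a
vanishing decoding error. It also holds for the relaxation of perfect
secrecy due to Iwamoto and Ohta, in which every posterior must be
close to the prior. Our semantically secure codes use randomness at
the sender and at one other node. The second node is necessary: if
only the sender is random, the capacities coincide for every acyclic
network with one sender and one receiver. For several equally long
messages and no private randomness, we give a network in which
semantic security is possible at a positive rate, whereas no
error-free code has perfect secrecy. The upper bounds rest on a form
of Ingleton's inequality that involves maximal leakage and holds under
one Markov condition.
\end{abstract}

\section{Introduction}

{\em Perfect secrecy} (PS) \cite{Shannon} demands that the adversary's
observation leave the distribution of the message unchanged. Iwamoto
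and Ohta \cite{IO} compared several ways of relaxing this demand by
the variational distance. All but one are equivalent, up to constant
factors, to statistical indistinguishability (IND) and semantic
security. The exception, $\PSM$, asks for a posterior close to the
prior after {\em every} observation. They separated it from IND by a
cipher with a few rare but revealing cryptograms.

That separation concerns one badly chosen cipher. The one time pad is
perfectly secret, and IND permits no asymptotically shorter key. A
designer would like to know whether rare revealing observations can be
{\em unavoidable} in an optimal system. Channel noise can force them,
since an eavesdropper's erasure channel sometimes erases nothing. We
ask the question for noiseless networks, where the designer chooses
every random variable in the system.

Earlier results suggest that PS is free in this setting. Cai and Yeung
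\cite{CY} achieve the cut-set bound with PS when all links have unit
capacity, any $z$ of them may be tapped, and only the sender is
random. With prescribed wiretap sets or further random nodes the
capacity is hard to determine \cite{CHK,HHLK}, and both exact and
asymptotic secrecy requirements have been studied \cite{CG14}.
Mojahedian, Gohari and Aref \cite{MGA} showed that weak and strong
secrecy are equivalent for a large class of networks, and that for
{\em linear} codes they are equivalent to PS with zero error. They
proved a similar equivalence for index coding with keys \cite{MAG}. To
our knowledge, the case of general network codes has remained open.
The analogous question for secret sharing appears in
\cite{Kaced,Csirmaz}; see \cite{Kapre} for recent progress.

In this paper we prove that PS and $\PSM$ can strictly reduce the
capacity of a noiseless network. For one sender and one receiver, we
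also show that this can happen only if some node other than the sender
is random.

Our starting point is the conditional information inequality of Zhang
and Yeung \cite{ZY}. Kaced and Romashchenko \cite{KR} discovered that
it fails for limits of entropy vectors, so that it distinguishes exact
from approximate independence. We make it quantitative, and we build a
network whose topology supplies one of its two hypotheses and whose
secrecy requirement supplies the other. The idea of enforcing entropy
values by subnetworks is due to Chan and Grant \cite{CG08}.

Section \ref{sec:pre} fixes the definitions and lists the results.
Section \ref{sec:ing} proves the inequality, and Section \ref{sec:key}
applies it to the key length of ciphers. Section \ref{sec:gap}
presents the network with a gap, and Section \ref{sec:one} treats
networks in which only the sender is random. Two lemmas are proved in
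the Appendix.

\section{Preliminaries}\label{sec:pre}

Logarithms are to base $2$, messages and observations range over
finite sets, and $d(\cdot,\cdot)$ is the variational distance. Let
$M\in\cM$ be a message and $Z$ the view of an adversary. The following
are properties of the channel $P_{Z|M}$.

\begin{de}[\cite{IO}]
The view is {\em $\IND(\varepsilon)$--secure} if
$d(P_{Z|M}(\cdot|m),P_{Z|M}(\cdot|m'))\le\varepsilon$ for all $m,m'$.
It is {\em $\PSM(\varepsilon)$--secure} if
$d(P_{M|Z}(\cdot|z),P_M)\le\varepsilon$ for every prior $P_M$ and
every $z$ of positive probability. PS is either condition with
$\varepsilon=0$. \fin
\end{de}

By \cite[Theorem 4]{IO}, IND and statistical semantic security agree
up to a factor $4$ in $\varepsilon$, so we work with IND. Our upper
bounds are expressed through the {\em maximal leakage} \cite{IWK}
\[
\cL(M\to Z)=\log\sum_z\max_m P_{Z|M}(z|m).
\]
The next lemma is proved in Appendix \ref{app:leak}.

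\begin{lem}\label{lem:leak}
Write $\cL=\cL(M\to Z)$.
\begin{enumerate}
\item $I(M;Z)\le\cL$ for every prior.
\item Let $\varepsilon<1$ and $\beta=(1+\varepsilon)/(1-\varepsilon)$.
Then $\PSM(\varepsilon)$ implies $\cL\le2\log\beta$ and
$\IND(1-\beta^{-2})$.
\item $\IND(\varepsilon)$ implies $\cL\le\log(1+\varepsilon|\cM|)$.
\fin
\end{enumerate}
\end{lem}

Our IND--secure codes use privacy amplification in the following
standard form \cite{BBCM}, \cite[Ch.~17]{CK}.

\begin{lem}\label{lem:pa}
Let $(U^k,V^k)$ consist of $k$ independent copies of $(U,V)$, and let
$0<\rho<H(U|V)$. There is a map $\varphi$ into
$\{0,1\}^{\lfloor k\rho\rfloor}$ such that $(\varphi(U^k),V^k)$ is
within variational distance $2^{-\Omega(k)}$ of $(T,V^k)$, where $T$
is uniform and independent of $V^k$. Hence the view
$(M\oplus\varphi(U^k),V^k)$ is $\IND(2^{-\Omega(k)})$--secure. \fin
\end{lem}

\begin{de}\label{de:net}
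A {\em network} is a finite directed acyclic multigraph with link set
$E$ and positive integer capacities $\kappa_e$, together with a sender
$s$, a receiver $t$, a set of {\em random nodes} containing $s$, and a
nonempty family ${\cal W}$ of {\em wiretap sets} $W\subseteq E$.

In a {\em code of length $n$}, link $e$ carries one of at most
$2^{n\kappa_e}$ values. Each node computes its outgoing values from
its incoming values by an arbitrary function. The sender also uses
$M$. Each random node also uses unlimited private randomness,
independent of $M$ and of the randomness of other nodes. The receiver
outputs an estimate of $M$. The view $Z_W$ is the tuple of values on
$W$. \fin
\end{de}

A sequence of codes with lengths $n\to\infty$ is {\em reliable at rate
$R$} if $\liminf n^{-1}\log|\cM|\ge R$ and the maximal probability of
decoding error tends to $0$. Let $R_{\PS}$, $R_{*M}$ and $R_{\IND}$ be
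the suprema of such rates when every $Z_W$, $W\in{\cal W}$, must
satisfy PS, $\PSM(o(1))$ and $\IND(o(1))$, respectively. Lemma
\ref{lem:leak} gives
\[
R_{\PS}\le R_{*M}\le R_{\IND}.
\]
We prove the following.
\begin{itemize}
\item There is a network with $R_{*M}<R_{\IND}$, and two random nodes
suffice (Theorem \ref{thm:gap}). This is the main result.
\item For a system of six ciphers with derived keys, a Shannon-type
bound on the key length holds under PS and fails under IND (Theorem
\ref{thm:key}). This yields a multi-message network without private
randomness in which error-free PS is impossible although IND has
positive rate (Corollary \ref{cor:zero}).
\item If $s$ is the only random node, then $R_{\PS}=R_{\IND}$ (Theorem
\ref{thm:one}).
\end{itemize}

\section{Perfect Secrecy and Ingleton's Inequality}\label{sec:ing}

Ingleton's inequality
\begin{equation}\label{eq:ing}
I(X;D)\le I(X;D|A)+I(X;D|M)+I(M;A)
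\end{equation}
holds for linear functions of a uniform vector, but not for all random
variables. Zhang and Yeung \cite{ZY} proved it when
$I(M;A|X)=I(M;A)=0$. We follow their method, but bound the final sum
by maximal leakage. We also allow a cryptogram $C$ in the view.

\begin{thm}\label{thm:ing}
If $M-(X,C)-A$ is a Markov chain, then for every jointly distributed
$D$,
\begin{multline*}
I(X;D|C)\le I(X;D|A,C)+I(X;D|M,C)\\
+\cL(M\to(A,C)).
\end{multline*}
\fin
\end{thm}

\noindent{\em Proof of Theorem \ref{thm:ing}:}
Write $p$ for all marginal and conditional probabilities, and put
\[
\Phi=\frac{p(x|d,c)\,p(x|a,c)\,p(x|m,c)}
{p(x|c)\,p(x|a,d,c)\,p(x|m,d,c)}\cdot\frac{p(c|m)}{p(c)}.
\]
Then
\begin{multline*}
{\sf E}_p\log\Phi=I(X;D|C)-I(X;D|A,C)\\
-I(X;D|M,C)+I(M;C).
\end{multline*}
No factor of $\Phi$ involves both $a$ and $m$. The expectation is
therefore the same under the distribution
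\[
q(x,d,c,a,m)=p(x,d,c)\,p(a|x,d,c)\,p(m|x,d,c),
\]
and by Jensen's inequality it is at most $\log\sum q\Phi$. On the
support of $q$, Bayes' rule gives
\[
q\Phi=p(a,d,c)\,p(m|d,c)\,
\frac{p(a|x,c)\,p(x|m,c)\,p(c|m)}{p(a,c)}.
\]
By the Markov chain, the numerator of the fraction sums over all $x$
to $p(a,c|m)$. Bounding this by its maximum over $m$, and then summing
over $m$ and $d$, we obtain
\[
\sum q\Phi\le\sum_{a,c}\max_m p(a,c|m).
\]
The theorem follows because $I(M;C)\ge0$. \fin

\medskip
We next rewrite the inequality so that each term on its left side is
an amount of usable key.

\begin{lem}\label{lem:core}
Let $K=(K_1,K_2,K_3)$, and assume the Markov chains
\begin{align*}
&\text{(a) }(M,C)-K_1-A, &&\text{(b) }K_2-(K_1,K_3)-A,\\
&\text{(c) }(M,C,K_1)-B-D, &&\text{(d) }C-K-(A,D).
\end{align*}
Then
\begin{align}
&I(K;A)+I(K;D)+H(K_1|A,D)+H(K|K_1,D)\nonumber\\
&\quad\le H(K)+H(K_3)+I(C;K)+H(B|M,C)\nonumber\\
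&\qquad+\cL(M\to(A,C)).\label{eq:core}
\end{align}
\fin
\end{lem}

\noindent{\em Proof of Lemma \ref{lem:core}:}
Put
\begin{align*}
\Gamma&=I(K_1;D)-I(K_1;D|A)\\
&=I(K_1;A)+H(K_1|A,D)-H(K_1|D).
\end{align*}
By (b), $I(K_1;A)\ge I(K;A)-H(K_3)$. Also,
\[
H(K_1|D)=H(K)-I(K;D)-H(K|K_1,D).
\]
Hence the left side of \eqref{eq:core} is at most
$H(K)+H(K_3)+\Gamma$.

The chain rule gives
\begin{align*}
I(K_1;D)&\le I(K_1;D|C)+I(C;K_1),\\
I(K_1;D|A,C)&\le I(K_1;D|A)+I(C;D|A,K_1).
\end{align*}
The last terms of these two lines add up to at most $I(C;K_1,A,D)$,
which is at most $I(C;K)$ by (d). Thus
\[
\Gamma\le I(K_1;D|C)-I(K_1;D|A,C)+I(C;K).
\]
By (a), Theorem \ref{thm:ing} applies with $X=K_1$. It remains to
observe that (c) implies
$I(K_1;D|M,C)\le I(K_1;B|M,C)\le H(B|M,C)$. \fin

\begin{ex}\label{ex:bits}
Let $K_1,K_2,K_3$ be independent fair bits, and add them {\em as
integers}:
\[
A=K_1+K_3,\quad B=K_1+K_2,\quad D=B+K_3.
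\]
Then $H(A)=H(B)=3/2$ and $H(D)=3-\frac34\log3=1.811\ldots$. The pair
$(A,B)$ determines $K$ unless $A=B=1$. This event has probability
$1/4$ and leaves two equally likely values, so $H(A,B)=11/4$. The pair
$(A,D)$ is equivalent to $(A,K_2)$, and $(K_1,D)$ is equivalent to
$(K_1,K_2+K_3)$. These facts give the entropies $h_j=H(U_j|V_j)$ in
Table \ref{tab:keys}. Their sum is $7+\nu$, where
\[
\nu=\tfrac14\log\tfrac{32}{27}=0.0612\ldots.
\]
The number $\nu$ is the amount by which \eqref{eq:ing} fails for
$X=K_1$ and $M=B$. \fin
\end{ex}

\begin{table}[tb]
\caption{Keys $U_j$ and leaked variables $V_j$}\label{tab:keys}
\centering
\begin{tabular}{c|cc|c|c}
\hline\hline
$j$&$U_j$&$V_j$&$h_j$ (Example \ref{ex:bits})&
$\kappa_j$ (Section \ref{sec:gap})\\
\hline
0&$B$&$A$&$5/4$&25\\
1&$A$&none&$3/2$&30\\
2&$D$&none&$3-\frac34\log3$&36\\
3&$K_1$&$(A,D)$&$1/2$&10\\
4&$K$&$(K_1,D)$&$1/2$&10\\
5&$K$&$B$&$3/2$&--\\
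\hline\hline
\end{tabular}
\end{table}

\section{Perfect Secrecy and Key Length}\label{sec:key}

Let $K_1,K_2,K_3$ be independent master keys, each of entropy at most
$k$. A designer chooses arbitrary functions $f_A,f_B,f_D$ and derives
\[
A=f_A(K_1,K_3),\ \ B=f_B(K_1,K_2),\ \ D=f_D(B,K_3).
\]
For $j=0,\ldots,5$, a message $M_j\in\cM_j$, independent of the keys,
is encrypted under the key $U_j$ of Table \ref{tab:keys} into a
cryptogram $C_j$. Encryption may be randomized, and decryption from
$(C_j,U_j)$ must always be correct. There are six separate
adversaries. The $j$th sees $(C_j,V_j)$ and attacks $M_j$.

\begin{thm}\label{thm:key}
If $\cL(M_j\to(C_j,V_j))\le\lambda$ for all $j$, then
\[
\sum_{j=0}^5\log|\cM_j|\le7k+7\lambda.
\]
For integer $k$, the largest total message length under PS is exactly
$7k$. Under $\IND(o(1))$, total length $(7+\nu-o(1))k$ is achievable
as $k\to\infty$. \fin
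\end{thm}

\noindent{\em Proof of Theorem \ref{thm:key}:}
Take uniform messages. For $j\ge1$, Shannon's argument and Lemma
\ref{lem:leak} give
\begin{equation}\label{eq:sh}
\log|\cM_j|\le\lambda+H(M_j|C_j,V_j)\le\lambda+H(U_j|V_j).
\end{equation}
For $j=0$ we have $\log|\cM_0|\le\lambda+I(M_0;B|C_0)$ and
$I(C_0;K)=I(C_0;B)$. Therefore
\begin{align*}
&I(C_0;K)+H(B|M_0,C_0)=H(B)-I(M_0;B|C_0)\\
&\qquad\le3k-H(K|B)-\log|\cM_0|+\lambda.
\end{align*}
Lemma \ref{lem:core} applies with $(M,C)=(M_0,C_0)$. Indeed, (a) and
(c) hold because $K_3$ is independent of $(M_0,C_0,K_1,B)$, and (b)
and (d) hold because the derived keys are deterministic. We get
\[
\log|\cM_0|+\sum_{j=1}^5H(U_j|V_j)\le7k+2\lambda,
\]
and \eqref{eq:sh} completes the bound.

Now let the master keys be uniform $k$-bit strings. With
$A=(K_1,K_3)$, constant $B$ and $D=K_3$, one time pads achieve the
lengths $0,2k,k,0,k,3k$ with PS. Finally, use Example \ref{ex:bits} in
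each of the $k$ positions. By Lemma \ref{lem:pa}, any lengths
$\lfloor k\rho_j\rfloor$ with $\rho_j<h_j$ are then achieved with
$\IND(2^{-\Omega(k)})$. \fin

\medskip
In some multi-source networks no node is random, and messages are
protected only by other messages, which are independent and uniform
\cite{BN}. Each wiretap set then has its own group of target messages.
In this model the two notions can differ in feasibility.

\begin{cor}\label{cor:zero}
There is an acyclic multi-source network without private randomness,
in which all messages have a common length $\ell$, with the following
properties. Error-free $\IND(2^{-\Omega(\ell)})$--secure codes exist
with $O(\ell)$ bits on each link. No error-free code with PS exists
for any $\ell>0$, whatever the link capacities. \fin
\end{cor}

\noindent{\em Proof of Corollary \ref{cor:zero}:}
Draw the above system as a network. Each of $K_1,K_2,K_3,A,B,D$ and
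$C_0,\ldots,C_5$ is a link, whose head feeds the nodes that use it.
Each $K_i$ leaves a source holding $100$ unprotected messages, and the
decrypting node of cipher $4$ demands these as well. Let
$M_0,\ldots,M_5$ consist of $124$, $149$, $181$, $49$, $49$ and $149$
messages. The $j$th number is less than $100h_j$, so the IND--secure
codes exist with $k=100\ell$. Every code for this network is a system
as in Theorem \ref{thm:key}, so PS would force $701\ell\le700\ell$.
\fin

\section{A Gap between Perfect Secrecy and Semantic Security in a
Network}\label{sec:gap}

Corollary \ref{cor:zero} relies on a shortage of randomness and on
having several messages. We now return to Definition \ref{de:net},
where there is one message and every node may be random.

The network $\cN$ has a sender $s$, a receiver $t$, and a helper $r$
without incoming links. We denote a named link and its value by the
same letter, and write $[L]$ for the head of link $L$. A node is {\em
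fed by} another through an unnamed link of capacity $80$. The named
links are as follows, with $U_j,V_j,\kappa_j$ from Table
\ref{tab:keys}.
\begin{itemize}
\item $K_1$ and $K_2$ leave $s$, and $K_3$ leaves $r$. Each has
capacity $20$ and ends at a new node.
\item $A$, $B$ and $D$ each join two new nodes, and have capacities
$80$, $30$ and $80$. The tail of $A$ is fed by $[K_1]$ and $[K_3]$,
that of $B$ by $[K_1]$ and $[K_2]$, and that of $D$ by $[B]$ and
$[K_3]$.
\item For $0\le j\le4$, $C_j$ joins two new nodes and has capacity
$\kappa_j$. Its tail is fed by $s$, and also by $r$ if $j\ge1$. Its
head is fed by the heads of the links that make up $U_j$.
\item For $0\le j\le4$, $O_j$ goes from $[C_j]$ to $t$ and has
capacity $\kappa_j$.
\end{itemize}
There are $22$ nodes. The wiretap sets are $\{K_1,K_2\}$ and, for
$0\le j\le4$, the set consisting of $C_j$ and the links in $V_j$. Note
that $\kappa_0+\cdots+\kappa_4=111$.

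\begin{thm}\label{thm:gap}
Let the set of random nodes of $\cN$ be any set containing $s$ and
$r$.
\begin{enumerate}
\item $R_{\IND}=111$. Every smaller rate is achieved without decoding
errors and with $\IND(2^{-\Omega(n)})$.
\item If a sequence of codes is reliable at rate $R$ and
$\cL(M\to Z_W)=o(n)$ for every wiretap set $W$, then $R\le111-1/6$.
\end{enumerate}
In particular, $R_{\PS}\le R_{*M}\le R_{\IND}-1/6$. \fin
\end{thm}

\noindent{\em Proof of Theorem \ref{thm:gap}:}
We begin with 1). The links entering $t$ and Fano's inequality bound
every reliable rate by $111$. Fix a small $\eta>0$ and let
$k=\lfloor20(1-\eta)n\rfloor$. The sender draws uniform $k$-bit
strings $K_1,K_2$, and the helper draws a third string $K_3$. The
links $A,B,D$ carry the positionwise sums of Example \ref{ex:bits}. On
$B$, the symbols $0,1,2$ are written in a prefix code with lengths
$2,1,2$. The result fits into $30n$ bits except with probability
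$2^{-\Omega(n)}$. The sender knows $B$, and conditions $(K_1,K_2)$ on
the event that it fits.

Split $M$ into parts $M_j$ of $\lfloor(1-2\eta)\kappa_jn\rfloor$ bits,
$0\le j\le4$. The tail of $C_j$ receives $M_j,K_1,K_2$ from $s$, and
also $K_3$ from $r$ if $j\ge1$. It computes $U_j$ and sends
$C_j=M_j\oplus\varphi_j(U_j)$. Since $\kappa_j\le20h_j$, we can take
$\varphi_j$ from Lemma \ref{lem:pa}. The node $[C_j]$ receives $U_j$,
removes the pad, and sends $O_j=M_j$. All capacities are respected and
no error occurs. The view $(K_1,K_2)$ is independent of $M$. The other
five views are $\IND(2^{-\Omega(n)})$--secure by Lemma \ref{lem:pa},
because the conditioning changes their distributions by only
$2^{-\Omega(n)}$.

We turn to 2). Let $M$ be uniform, put $\sigma=111-R$ and
$K=(K_1,K_2,K_3)$, and write $\lesssim$ for an inequality up to
$o(n)$. We may assume that all nodes are random.

{\em Markov chains.} The value $C_0$ depends only on $M$ and on the
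randomness of $s$ and of the tail of $C_0$. The value $A$ is generated
from $K_1$ using the randomness of $r$, $[K_1]$, $[K_3]$ and the tail
of $A$. This randomness is independent of $(M,C_0,K_1)$, which proves
(a) of Lemma \ref{lem:core} with $C=C_0$. The last three of these
nodes are not ancestors of any link $K_i$, which proves (b). The value
$D$ is generated from $B$ using the randomness of $r$, $[K_3]$, $[B]$
and the tail of $D$. This is independent of $(M,C_0,K_1,B)$, which
proves (c). Finally, $(A,B,D)$ is generated from $K$ by nodes that are
not ancestors of any $K_i$ or $C_j$. Hence
\begin{equation}\label{eq:mk}
(M,C_j)-K-(A,B,D)
\end{equation}
is a Markov chain for each $j$, and this includes (d).

{\em The five routes.} By Fano's inequality,
\[
nR\lesssim I(M;O_0,\ldots,O_4)\le I(M;O_j)+n(111-\kappa_j).
\]
The value $O_j$ is generated from $(C_j,U_j)$ by the heads of these
links, whose randomness is independent of $(M,C_j,U_j)$. Therefore
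\begin{equation}\label{eq:route}
n(\kappa_j-\sigma)\lesssim I(M;C_j,U_j).
\end{equation}
Lemma \ref{lem:leak} gives $I(M;C_j,V_j)\lesssim0$. With
\eqref{eq:mk}, it follows that
\[
I(M;C_j,U_j)\lesssim I(M;U_j|C_j,V_j)\le I(K;U_j|V_j).
\]
Summing over $j=1,\ldots,4$, we find
\begin{multline}\label{eq:low}
n(86-4\sigma)\lesssim I(K;A)+I(K;D)\\
+H(K_1|A,D)+H(K|K_1,D).
\end{multline}

We use route $0$ in two ways. First, $I(M;C_0)\lesssim0$ and
\eqref{eq:route} give $n(25-\sigma)\lesssim I(M;B|C_0)$. As
$H(B)\le30n$,
\begin{equation}\label{eq:b}
H(B|M,C_0)\lesssim n(5+\sigma).
\end{equation}
Second, $K_3$ is independent of $(M,K_1,K_2)$, and $\{K_1,K_2\}$ is a
wiretap set. Thus $I(M;K)\lesssim0$. By \eqref{eq:route} and
\eqref{eq:mk},
\[
n(25-\sigma)\lesssim I(M;C_0,K)\lesssim H(C_0|K).
\]
As $H(C_0)\le25n$,
\begin{equation}\label{eq:c}
I(C_0;K)\lesssim n\sigma.
\end{equation}

{\em Conclusion.} We have $H(K)+H(K_3)\le80n$ and
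$\cL(M\to(A,C_0))\lesssim0$. Inserting \eqref{eq:low}--\eqref{eq:c}
into \eqref{eq:core} yields
\[
86-4\sigma\le80+\sigma+(5+\sigma),
\]
that is, $\sigma\ge1/6$. \fin

\begin{rem}
By Lemma \ref{lem:leak}, the bound $111-1/6$ holds under
$\PSM(\varepsilon)$ for every fixed $\varepsilon<1$. It also holds
under $\IND(\varepsilon)$ when $\varepsilon\le2^{o(n)}/|\cM|$. Above
this rate, every reliable sequence of codes has maximal leakage
$\Omega(n)$ on some wiretap set. Some view is then exponentially more
likely under one message than under another. In $\cN$, revealing
observations like those in the example of \cite{IO} are thus present
in every capacity-achieving sequence of codes. \fin
\end{rem}

\begin{rem}
The gap in Theorem \ref{thm:gap} is small, and we have not determined
$R_{\PS}$ for $\cN$. We do not know whether $R_{\IND}/R_{\PS}$ can be
arbitrarily large for networks with one message. \fin
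\end{rem}

\section{Perfect Secrecy When Only the Sender Is Random}
\label{sec:one}

In $\cN$, the sender cannot avoid the revealing views because it does
not know $K_3$. The next theorem shows that a second random node is
indispensable.

\begin{thm}\label{thm:one}
If $s$ is the only random node of a network as in Definition
\ref{de:net}, then $R_{\PS}=R_{*M}=R_{\IND}$. Every smaller rate is
achieved with PS and without decoding errors. \fin
\end{thm}

The proof first makes the code pointwise secure. The following lemma,
proved in Appendix \ref{app:exact}, then removes the remaining
leakage. A subscript $F\subseteq E$ denotes the marginal on the
coordinates in $F$.

\begin{lem}\label{lem:exact}
For every finite set $E$ and every $\ell\ge1$ there is
$\gamma\in(0,1)$ with the following property. Let $\Delta$ be a
nonempty family of subsets of $E$ that is closed under taking subsets.
Let $Q,G^1,\ldots,G^\ell$ be distributions on a finite set
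$\prod_{e\in E}{\cal X}_e$ such that, pointwise,
\begin{equation}\label{eq:pt}
(1-\gamma)G^j_F\le Q_F\le(1+\gamma)G^j_F
\end{equation}
for all $j$ and all $F\in\Delta$. Then there is a random array, with
rows indexed by $E$ and $\ell$ columns, such that:
\begin{enumerate}
\item It always arises from an array whose $j$th column is in the
support of $G^j$ for every $j$, by replacing at most one entry of each
row with an erasure symbol.
\item For $F\in\Delta$, the joint distribution of the rows in $F$ is
determined by $Q_F$ and $\ell$. \fin
\end{enumerate}
\end{lem}

\noindent{\em Proof of Theorem \ref{thm:one}:}
We may assume $R_{\IND}>0$. Nodes that cannot be reached from $s$ send
constants and can be deleted. Call a node {\em exposed} to $W$ if
every path from $s$ to it meets $W$. Add to each $W$ all links that
leave exposed nodes. Their values are functions of $Z_W$, so
$R_{\IND}$ is unchanged, and so is the set of exposed nodes. Now every
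link entering or leaving an exposed node belongs to $W$. Let $\Delta$
consist of all subsets of wiretap sets, and let $w=|{\cal W}|$.

Fix $0<R<R'<R_{\IND}$ and $\ell>|E|$, and take $\gamma$ from Lemma
\ref{lem:exact}. Take a code of large length $n$ with
$|\cM|\ge2^{nR'}$, error $o(1)$ and $\IND(\varepsilon)$--secure views,
where $\varepsilon=o(1)$. Let $P$ be the joint distribution of a
uniform message $m$ and the tuple $x$ of all link values.

{\em Step 1: Pruning.} Delete every pair $(m,x)$ that is decoded
wrongly, and every pair with $P(m|x_W)>2/|\cM|$ for some $W$. By
\cite[Theorem 3]{IO}, $d(P_{MZ_W},P_MP_{Z_W})\le\varepsilon$, so pairs
of the second kind have total mass at most $2w\varepsilon$. Next, as
long as some value $z$ of some $Z_W$ has a remaining mass that is
positive but below $P_{Z_W}(z)/(2w)$, delete all pairs with $x_W=z$.
Each $(W,z)$ is treated at most once, so this removes mass at most
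$1/2$. Normalize what remains to a distribution $Q$. Under $Q$, the
message is the receiver's function of $x$, and every possible view $z$
satisfies
\[
Q(m|z)\le4w/|\cM|\quad\text{for all }m.
\]

{\em Step 2: Hashing.} Let $\mathbb F$ be the field with
$2^{\lfloor nR\rfloor}$ elements, and choose a map
$\psi:\cM\to\mathbb F$ uniformly at random. Fix $W$, a possible view
$z$, and $y\in\mathbb F$. By the Chernoff bound,
\[
\Bigl||\mathbb F|\,Q(\psi(M)=y\mid z)-1\Bigr|\le\gamma/3
\]
fails with probability at most
$2\exp(-\gamma^2|\cM|/(108w|\mathbb F|))$. There are $2^{O(n)}$
triples $(W,z,y)$, so some $\psi$ satisfies all these inequalities.
Averaging over $z$ gives the same estimate for $Q(\psi(M)=y)$. Let
$G^{(y)}$ be the distribution of $x$ under $Q$ given $\psi(M)=y$. By
Bayes' rule, $G^{(y)}$ satisfies \eqref{eq:pt} for every wiretap set,
and hence for every $F\in\Delta$.

{\em Step 3: The new code.} The sender encodes a message in
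$\mathbb F^{\ell-|E|}$ into a Reed--Solomon codeword
$(y_1,\ldots,y_\ell)$. It draws the array of Lemma \ref{lem:exact}
with $G^j=G^{(y_j)}$. Link $e$ is to carry row $e$.

In a column where none of its incident links is erased, a node
$v\ne s$ can compute its outputs by the old code. For the other
columns, of which there are at most $|E|$, the sender prepares a {\em
patch}. The patch lists their indices and the outputs of $v$ in them,
and is padded to a fixed length. The sender splits it into uniformly
random additive shares, one for each directed path from $s$ to $v$,
and each share is forwarded along its path. With its patch, every node
can produce its outgoing rows. The receiver obtains all but at most
$|E|$ of the symbols $y_j$, and decodes without error.

Consider a wiretap set $W$. If $v$ is not exposed, then $W$ misses a
share of its patch, so the shares seen are uniform and independent of
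the array and of the shares for other nodes. If $v$ is exposed, its
patch is a function of the rows in $W$. The view can therefore be
simulated from the rows in $W$. Their distribution does not depend on
the message, so the code has PS.

For large $n$, the shares and the position of the erasure add at most
$\alpha n$ bits to each link, where the integer $\alpha$ depends only
on the network. The new code has length $(\ell+\alpha)n$ and carries
$(\ell-|E|)\lfloor nR\rfloor$ bits. Let $n\to\infty$, then
$\ell\to\infty$, and finally $R\to R_{\IND}$. \fin

\appendix

\subsection{Proof of Lemma \ref{lem:leak}}\label{app:leak}

Write $p(z|m)$ for $P_{Z|M}(z|m)$. Jensen's inequality gives
$I(M;Z)\le\log{\sf E}[\max_m p(Z|m)/p(Z)]\le\cL$, which is 1).

For 2), take $m\ne m'$ and $z$ with $p(z|m)>0$. Use the prior that
gives mass $(1-\varepsilon)/2$ to $m$ and $(1+\varepsilon)/2$ to $m'$.
The posterior probability of $m$ is at most $(1+\varepsilon)/2$. The
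odds of $m$ thus move from $1/\beta$ to at most $\beta$, so
$p(z|m)\le\beta^2p(z|m')$. Both claims follow from this inequality.

For 3), fix $m'$ and sum over $z$ the bound
\[
\max_m p(z|m)\le p(z|m')+\sum_m\bigl(p(z|m)-p(z|m')\bigr)^+.
\]
\fin

\subsection{Proof of Lemma \ref{lem:exact}}\label{app:exact}

We construct a signed measure with the required marginals, and then
show that it is nonnegative.

On the support of $G^j$, let $r^j_F(x)=Q_F(x_F)/G^j_F(x_F)$ for
$F\in\Delta$, and let $r^j_F=1$ for $F\notin\Delta$. For
$S\subseteq T\subseteq E$ put
\[
f^j_{S,T}=\sum_{S\subseteq F\subseteq T}(-1)^{|T\setminus F|}r^j_F.
\]
This function depends only on $x_T$, and M\"obius inversion gives
\begin{equation}\label{eq:mob}
\sum_{S\subseteq T\subseteq F}f^j_{S,T}=r^j_F.
\end{equation}

Let ${\cal E}_{e,j}$ be the linear operator on signed measures induced
by erasing entry $(e,j)$. Define
\[
N_{e,j}={\rm id}-{\cal E}_{e,j}\ \ (j\ge1),\qquad
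N_{e,0}=-\frac1{\ell+1}\sum_{j=1}^\ell N_{e,j},
\]
and $N_{S,j}=\prod_{e\in S}N_{e,j}$. Operators on different rows
commute. The operator ${\rm id}+N_{e,0}$ erases one entry of row $e$
or none, each of the $\ell+1$ choices having equal probability. Set
\begin{equation}\label{eq:mu}
\mu=\sum N_{S_0,0}\bigotimes_{j=1}^\ell
N_{S_j\setminus S_{j-1},j}\bigl[f^j_{S_{j-1},S_j}G^j\bigr],
\end{equation}
where the sum is over all chains
$S_0\subseteq\cdots\subseteq S_\ell\subseteq E$.

{\em Marginals.} Fix $F\in\Delta$. Summing out row $e$ annihilates the
range of each $N_{e,j}$. Hence only chains with $S_\ell\subseteq F$
contribute to the marginal $\mu_F$. We claim that, for $S\subseteq F$,
\begin{equation}\label{eq:col}
\sum_{S\subseteq T\subseteq F}
N_{T\setminus S,j}\bigl[f^j_{S,T}G^j_F\bigr]=Q_F.
\end{equation}
Expand the operators, and collect the terms in which exactly the set
$J\subseteq F\setminus S$ is erased. Up to the sign $(-1)^{|J|}$,
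their sum is obtained by erasing $J$ in
\[
\sum_{S\cup J\subseteq T\subseteq F}f^j_{S,T}G^j_F
=\sum_{J'\subseteq J}(-1)^{|J'|}\,r^j_{F\setminus J'}G^j_F.
\]
Here we used inclusion--exclusion and \eqref{eq:mob}. Every measure
$r^j_{F\setminus J'}G^j_F$ on the right has the same marginal
$Q_{F\setminus J}$ on $F\setminus J$. The contribution is therefore
zero if $J\ne\emptyset$, and is $Q_F$ if $J=\emptyset$. This proves
\eqref{eq:col}.

Apply \eqref{eq:col} to the sums over $S_\ell,\ldots,S_1$ in this
order, and then sum over $S_0\subseteq F$. We obtain
\[
\mu_F=\prod_{e\in F}({\rm id}+N_{e,0})\,Q_F^{\otimes\ell},
\]
which depends only on $Q_F$ and $\ell$. The case $F=\emptyset$ shows
that $\mu$ has total mass $1$.

{\em Nonnegativity.} In each term of \eqref{eq:mu}, a row is acted on
by at most one operator. Expanding, we can write
\[
\mu=\sum_\tau{\cal E}_\tau
\bigl[\omega_\tau\,G^1\otimes\cdots\otimes G^\ell\bigr].
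\]
Here $\tau$ ranges over the patterns with at most one erasure per row,
and ${\cal E}_\tau$ applies the pattern. The weight $\omega_\tau$ is a
polynomial in the values $r^j_F$ whose coefficients depend only on
$\tau$, $E$ and $\ell$. When all these values equal $1$, the function
$f^j_{S,T}$ is $1$ for $S=T$ and $0$ otherwise. Only constant chains
then remain, their sum is $\prod_{e\in E}({\rm id}+N_{e,0})$, and so
$\omega_\tau=(\ell+1)^{-|E|}$ for every $\tau$. By continuity, there
is $\gamma>0$, depending only on $E$ and $\ell$, such that all
$\omega_\tau$ are positive whenever all $|r^j_F-1|\le\gamma$. Under
\eqref{eq:pt}, $\mu$ is thus a probability distribution with
properties 1) and 2). \fin

\end{document}
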